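# A SHORT PROOF OF THE BLOCK THRESHOLDING RATES FOR DENSITY ESTIMATION IN BESOV SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chicken (2001) showed that a wavelet density estimator thresholded in blocks of length $\log n$, and truncated at resolution $n^{1-\varepsilon}$, attains the minimax rate $n^{-2s/(2s+1)}$. The result covers compactly supported densities, bounded by a known constant $A$, that lie in a Besov ball up to a prescribed irregular perturbation. The smoothness $s$ lies between $1/2$ and the order of the wavelet. We give a short proof that quotes no concentration inequality. Its probabilistic part is one exponential moment, computed from the concavity of the square root. The proof allows any threshold constant above $8A$, which includes the original one. The same calculation gives Chicken's theorems for convolution kernels and his pointwise theorem for bounded, locally Hölder densities.

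*MSC2020*: Primary 62G07; secondary 62G20.
*Key words and phrases.* Block thresholding, density estimation, wavelets, Besov class, exponential moment.

## 1. Introduction

Thresholding empirical wavelet coefficients one at a time gives a density estimator that adapts to unknown smoothness, at the price of a logarithmic factor in the risk (Donoho et al. (1996)). Hall et al. (1998) removed this factor by keeping or discarding coefficients in blocks of length $(\log n)^2$. Chicken (2001) shortened the blocks to $\log n$ and stopped the expansion at resolution $n^{1-\varepsilon}$. His estimator keeps the global rate and also has the adaptive pointwise rate. See also Chicken and Cai (2005).

The proofs of Hall et al. (1998) and Chicken (2001) rest on the inequality of Talagrand (1994) for suprema of empirical processes. Chicken divides the risk according to the resolution level and the sizes of the true and empirical blocks. He integrates the tail bound separately over its Gaussian and exponential ranges, and takes several of the remaining estimates from Hall et al. (1998).

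A more economical plan is to bound the risk of one block and then sum. Cai (1999) did this for Gaussian regression. Chesneau (2008, 2010) reduced the rates in other models to a moment condition and a concentration condition on the blocks. The closest recent argument is that of Klopp and Noskov (2026), who combine a deterministic inequality for soft thresholding of a block with a vector Bernstein inequality having an unspecified universal constant. We also bound one block and sum. In these treatments of non-Gaussian data, however, the concentration of a block is a separate input, and that is where the difficulty lies.

Here that input is replaced by a direct calculation. We smooth the norm of a block to $H(x)=(\lambda^2+\|x\|^2)^{1/2}$. By concavity, one more observation raises $H$ by at most a centered linear term plus a small quadratic term. Multiplying the resulting $n$ exponential moments gives the estimate we need. No symmetrization, covering argument or integration of tails is involved. The calculation does not depend on the dimension, so it applies equally to the infinite-dimensional blocks of a convolution estimator.

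Adding one summand at a time to a smooth function of the norm is a classical method; see Pinelis (1994). The smoothing of the norm is also a familiar device. Inequalities of the type obtained follow from sharp forms of Talagrand's theorem (Bousquet (2002)), and Janz (2026) gives versions for Hilbert-valued martingales. The contribution here is the short, complete route to the density theorems, with explicit thresholds.

Section 2 fixes the wavelets and the classes of densities. Section 3 describes the estimators, states the theorems and compares them with Chicken's. The proofs are in section 4, where the main theorem needs only sections 4.1 and 4.2.

## 2. Definitions and Notation

### *2.1 Wavelets*

Let $\phi$ and $\psi$ be the father and mother wavelets of an orthonormal multiresolution analysis, as in Daubechies (1992). Both are assumed bounded and supported in $[-q,q]$, and

$$\int x^m\psi(x)\,dx=0,\qquad m=0,\dots,N-1.$$

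In the terminology of Chicken (2001), $\psi$ has $N-1$ vanishing moments. Put $\phi_j=\phi(\cdot-j)$ and $\psi_{ij}=2^{i/2}\psi(2^i\cdot-j)$. These functions, with $i\ge0$ and $j\in\mathbb Z$, are an orthonormal basis of $L^2(\mathbb R)$. The coefficients of $f$ are $\alpha_j=\int f\phi_j$ and $\beta_{ij}=\int f\psi_{ij}$.

### *2.2 Classes of densities*

Every density in this paper satisfies $f\le A$, where $A$ is known. The smoothness $s$ satisfies $1/2<s<N$. We write $s^*$ for the largest integer strictly below $s$, and set

$$\nu=\frac{2s}{2s+1},\qquad p=\frac{2}{2s+1}.$$

The class $\tilde V_{s,s_1}$ consists of the densities supported in $[-L,L]$ of the form $f=f_1+f_2$, where $f_1$ and $f_2$ lie in the balls of radius $M$ in $B^s_{2,\infty}$ and $B^{s_1}_{p,\infty}$. As in Chicken's proof, these balls are measured in the wavelet sequence norm. Since $s_1+1/2-1/p=s_1-s$, the coefficients of $f_1$ and $f_2$ satisfy

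$$\sum_j\beta_{1ij}^2\le M^22^{-2is},\qquad \sum_j|\beta_{2ij}|^p\le M^p2^{-ip(s_1-s)},\qquad i\ge0. \tag{1}$$

The definition by moduli of smoothness is treated at the end of section 4.2.

The class $V_{s,\tau}$, used for convolution kernels, also consists of densities $f=f_1+f_2$ supported in $[-L,L]$. Now $f_1$ lies in the Besov ball defined by differences, so that

$$\|f_1^{(s^*)}(\cdot+h)-f_1^{(s^*)}\|_2\le M|h|^{s-s^*}\quad\text{for all }h. \tag{2}$$

The function $f_2$ vanishes outside $[-L,L]$ and is a piecewise polynomial of degree less than $N$, with at most $\tau$ break points in $(-L,L)$.

The local Hölder class $\Lambda^s(M,x_0,\delta)$ consists of the densities for which

$$|f^{(s^*)}(x)-f^{(s^*)}(x_0)|\le M|x-x_0|^{s-s^*}\quad\text{when }|x-x_0|<\delta .$$

## 3. Density Estimation

### *3.1 The Kernels*

Let $X_1,\dots,X_n$, $n\ge3$, be independent with density $f$. For a kernel $K(x,y)$, put

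$$K_i(x,y)=2^iK(2^ix,2^iy),\qquad D_i=K_{i+1}-K_i.$$

Write $K_if(x)=\int K_i(x,y)f(y)\,dy$ and $\hat K_i(x)=n^{-1}\sum_mK_i(x,X_m)$, and define $D_if$ and $\hat D_i$ in the same way. As in Chicken (2001), we assume that $|K(x,y)|\le Q(x-y)$ for a compactly supported $Q\in L^2$, and that

$$\int K(x,y)(y-x)^m\,dy=\delta_{0m},\qquad m=0,\dots,N-1. \tag{3}$$

Thus $K_i$ reproduces polynomials of degree less than $N$, and $\|Q\|_1\ge1$.

In the wavelet case, $K(x,y)=\sum_j\phi_j(x)\phi_j(y)$ and $D_i(x,y)=\sum_j\psi_{ij}(x)\psi_{ij}(y)$. We use versions of the wavelets for which these identities and (3) hold at every $x$. In the convolution case, $K(x,y)=K(x-y)$, and we choose $q$ so that $Q$ vanishes outside $[-q,q]$.

### *3.2 The Estimators*

Fix $c>0$ and $\varepsilon\in(0,1/2]$. Let $l$ be the block length, rounded to an integer in either direction, and set

$$R=\lfloor\log_2n^{1-\varepsilon}\rfloor,\qquad t=\sqrt{cl/n}.$$

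For the wavelet estimator, let $\hat\alpha_j=n^{-1}\sum_m\phi_j(X_m)$ and $\hat\beta_{ij}=n^{-1}\sum_m\psi_{ij}(X_m)$. Divide the integers into blocks $B(k)$ of $l$ consecutive indices. Let $\theta_{ik}$ and $\hat\theta_{ik}$ be the vectors $(\beta_{ij})_{j\in B(k)}$ and $(\hat\beta_{ij})_{j\in B(k)}$, with the Euclidean norm. The estimator is

$$\hat f=\sum_j\hat\alpha_j\phi_j+\sum_{i=0}^R\sum_kI(\|\hat\theta_{ik}\|>t)\sum_{j\in B(k)}\hat\beta_{ij}\psi_{ij}. \tag{4}$$

For the convolution estimator, divide the line into intervals $I_{ik}$ of length $l2^{-i}$. Let $\theta_{ik}$ and $\hat\theta_{ik}$ be the restrictions of $D_if$ and $\hat D_i$ to $I_{ik}$, extended by zero, with the $L^2$ norm. The estimator is

$$\hat f=\hat K_0+\sum_{i=0}^R\sum_kI(\|\hat\theta_{ik}\|>t)\,\hat\theta_{ik}. \tag{5}$$

These are the estimators (13) and (16) of Chicken (2001).

### *3.3 Rates of Convergence*

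The main theorem concerns the integrated risk of the wavelet estimator.

**Theorem 1** *Let $\hat f$ be the estimator (4), with $l=\log n$, $\varepsilon\in(0,1/2]$ and $c>8A$. There is a constant $C$, depending only on $A,c,\varepsilon,L,M,N$ and the wavelets, such that*

$$\sup_{f\in\tilde V_{s,s_1}}E\|\hat f-f\|_2^2\le Cn^{-2s/(2s+1)}$$

*whenever $1/2<s<N$ and $s_1-s\ge s/((2s+1)(1-\varepsilon))$.*

One statement covers both of Chicken's results on convolution kernels.

**Theorem 2** *Let $\hat f$ be the estimator (5), with $l=\log n$ and $c\ge12A(\|Q\|_1+\|Q\|_2)^2$. Suppose that $1/2<s<N$, $0<\varepsilon\le1/(2s+1)$ and $\tau_n=O(n^{1/(2s+1)-\varepsilon})$. Then there is a constant $C$ such that*

$$\sup_{f\in V_{s,\tau_n}}E\|\hat f-f\|_2^2\le Cn^{-2s/(2s+1)}.$$

The last theorem gives the exact order of the pointwise risk.

**Theorem 3** *Let $\hat f$ be the estimator (4), with $l=(\log n)^{1+r}$ for a fixed $r\ge0$, $\varepsilon\in(0,1/2]$ and $c>8A$. If $1/2<s<N$, there is a constant $C$ such that, for all large $n$,*

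$$C^{-1}(l/n)^{2s/(2s+1)}\le\sup_{f\in\Lambda^s(M,x_0,\delta),\ f\le A}E\big(\hat f(x_0)-f(x_0)\big)^2\le C(l/n)^{2s/(2s+1)}.$$

*The upper bound holds for all $n\ge3$. In particular, the rate $(\log n/n)^{2s/(2s+1)}$ is attained when $r=0$ and is not attained when $r>0$.*

These results contain Theorems 1–4 of Chicken (2001). His thresholds have the form

$$c=12.5\,A\Big(C_2\|Q\|_2+\|Q\|_1\sqrt{\gamma/C_1}\Big)^2,\qquad 1/2<\gamma<1,$$

where $C_1$ and $C_2$ are the constants in Talagrand's inequality. If $C_1\le1/2$ and $C_2\ge1$, then $c\ge12.5A(\|Q\|_1+\|Q\|_2)^2$, which meets the requirements of all three theorems. His values $C_2=24e^{17/16}$ and $C_1=C_2^{-2}$ satisfy these two bounds, and give $c>30000A$.

In fact any valid pair of constants satisfies them. Apply Talagrand's inequality to the linear functionals of norm at most one of a vector of $d$ independent signs, and let $n\to\infty$. For a standard normal vector $G$ in $\mathbb R^d$, this gives $P(\|G\|>x+C_2\sqrt d)\le e^{-C_1x^2}$. Letting $x\to\infty$ forces $C_1\le1/2$, and letting $d\to\infty$ forces $C_2\ge1$.

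Our Theorem 1 therefore contains his Theorem 1. In his Theorem 2, the choices of $\varepsilon$ and of the range of $s$ give $1/(2s+1)\ge1/(2N+1)+2\varepsilon$, while $\tau_n=O(n^{1/(2N+1)+\varepsilon})$. In his Theorem 3, $\varepsilon<1/(2N+1)$ and $\tau_n=O(n^{1/(2N+1)-\varepsilon})$, with the exponent as given in the text preceding that theorem. Both are cases of our Theorem 2.

Our Theorem 3 contains his Theorem 4, where the condition $f\le A$ is implicit in the threshold. His proof of the upper bound assumes a global Hölder condition, and his argument for longer blocks supposes that certain inequalities are sharp. Section 4.4 uses only the local condition and exhibits a density that gives the lower bound.

## 4. Proofs

Throughout, $C$ denotes a constant that may change from line to line. It never depends on $n$, $f$ or the block.

### *4.1 Preliminaries*

Fix positive constants $a,v,b$ and $c$, with

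$$\sqrt c>w_0:=\sqrt{2a}+\sqrt{2v},$$

and fix $\kappa\in(0,1)$ such that $w:=\kappa\sqrt c>w_0$. Let $l=(\log n)^{1+r}$ with $r\ge0$, and let $t^2=cl/n$.

Let $\xi,\xi_1,\dots,\xi_n$ be independent and identically distributed vectors in a separable real Hilbert space, such that for every vector $u$,

$$E\|\xi\|^2\le al,\qquad E\langle u,\xi\rangle^2\le v\|u\|^2,\qquad \|\xi\|^2\le bn^{1-\varepsilon}. \tag{6}$$

Put $\theta=E\xi$, $\hat\theta=n^{-1}\sum_m\xi_m$ and $Z=\hat\theta-\theta$. By independence, $E\|Z\|^2\le al/n\le t^2$. In this section, all constants and $o(\cdot)$ terms depend only on $a,v,b,c,\kappa,\varepsilon$ and $r$.

**Lemma 1** *Under (6), $E\big[\|Z\|^2I(\|Z\|>\kappa t)\big]\le Ct^2/n$.*

*Proof.* Since $E\|Z\|^2\le t^2$, it suffices to consider large $n$. Put

$$\eta_m=\sqrt{l/n}\,(\xi_m-\theta),\qquad S=\sum_{m=1}^n\eta_m=\sqrt{nl}\,Z,\qquad \lambda=l\sqrt{a/2},\qquad \mu=\sqrt{2/v}.$$

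Each $\eta=\eta_m$ is centered, and (6) gives

$$E\|\eta\|^2\le\frac{2\lambda^2}n,\qquad E\langle u,\eta\rangle^2\le\frac{vl}n\|u\|^2,\qquad\|\eta\|\le\Delta:=2\sqrt{bln^{-\varepsilon}}=o(1).$$

Let $H(x)=(\lambda^2+\|x\|^2)^{1/2}$. For a fixed vector $x$, concavity of the square root and the bound $H(x)\ge\lambda$ give

$$H(x+\eta)=\sqrt{H(x)^2+2\langle x,\eta\rangle+\|\eta\|^2}\le H(x)+U,\qquad U=\Big\langle\frac x{H(x)},\eta\Big\rangle+\frac{\|\eta\|^2}{2\lambda}. \tag{7}$$

The vector $x/H(x)$ has norm at most one. Hence, uniformly in $x$,

$$|U|=o(1),\qquad EU\le\frac\lambda n,\qquad (EU^2)^{1/2}\le\sqrt{\frac{vl}n}+\frac\Delta{\sqrt{2n}}=(1+o(1))\sqrt{\frac{vl}n}.$$

Now $e^y=1+y+(\tfrac12+o(1))y^2$ as $y\to0$, and $\mu^2v=2$. Therefore

$$Ee^{\mu U}\le\exp\{(\mu\lambda+l+o(l))/n\}.$$

Apply this bound and (7) to each $\eta_m$ in turn, conditionally on $x=\eta_1+\dots+\eta_{m-1}$. Since $H(0)=\lambda$,

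$$Ee^{\mu\|S\|}\le Ee^{\mu H(S)}\le e^{2\mu\lambda+l+o(l)}=e^{(\mu w_0-1)l+o(l)}.$$

The event $\|Z\|>\kappa t$ is the event $\|S\|>wl$. The function $y^2e^{-\mu y}$ decreases for $y\ge2/\mu$, and $wl\ge w_0\ge2/\mu$. So, for large $n$,

$$E\big[\|Z\|^2I(\|Z\|>\kappa t)\big]\le\frac{(wl)^2}{nl}\,e^{-\mu wl}\,Ee^{\mu\|S\|}\le t^2e^{-l-\mu(w-w_0)l+o(l)}\le t^2e^{-l}.$$

As $l\ge\log n-1$, the lemma follows. ∎

Call a block *small* if $\|\theta\|\le(1-\kappa)t$. A small block can be kept only if $\|Z\|>\kappa t$. Lemma 1 and Markov's inequality thus show that, for a small block,

$$E\big[\|Z\|^2I(\|\hat\theta\|>t)\big]\le Ct^2/n,\qquad P(\|\hat\theta\|>t)\le C/n. \tag{8}$$

**Lemma 2** *Under (6),*

$$E\big\|\hat\theta\,I(\|\hat\theta\|>t)-\theta\big\|^2\le C\min(\|\theta\|^2,t^2)+Ct^2/n.$$

*Proof.* The error is $\|Z\|$ when the block is kept and $\|\theta\|$ when it is discarded. For a small block, (8) bounds the risk by $\|\theta\|^2+Ct^2/n$. For any block, discarding implies $\|\theta\|\le t+\|Z\|$, so the risk is at most $E(t+\|Z\|)^2\le4t^2$. If the block is not small, then $t^2\le(1-\kappa)^{-2}\min(\|\theta\|^2,t^2)$. ∎

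### *4.2 Proof of Theorem 1*

For a block at level $i\le R$, take $\xi=(\psi_{ij}(X_1))_{j\in B(k)}$. By orthonormality,

$$E\langle u,\xi\rangle^2=\int\Big(\sum_{j\in B(k)}u_j\psi_{ij}\Big)^2f\le A\|u\|^2,$$

and summing over the coordinate vectors $u$ gives $E\|\xi\|^2\le Al$. At most $2q+1$ of the $\psi_{ij}$ are nonzero at any point, so $\|\xi\|^2\le C2^i\le Cn^{1-\varepsilon}$. Thus (6) holds with $a=v=A$, and the condition $\sqrt c>w_0$ is $c>8A$.

At level $i$, at most $C(2^i/l+1)$ blocks contain a wavelet whose support meets $[-L,L]$. The others have $\hat\theta_{ik}=\theta_{ik}=0$. Summing $t^2$ over the former blocks gives at most $C(2^i+l)/n$, which is bounded for $i\le R$. Similarly, only boundedly many $\hat\alpha_j$ can be nonzero, and each has variance at most $A/n$. Parseval's identity and Lemma 2 give

$$E\|\hat f-f\|_2^2\le C\frac{\log n}n+C\sum_{i=0}^RT_i+\sum_{i>R}\sum_j\beta_{ij}^2,\qquad T_i=\sum_k\min(\|\theta_{ik}\|^2,t^2). \tag{9}$$

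The first term is at most $Cn^{-2N/(2N+1)}\le Cn^{-\nu}$.

*Bound on the thresholded part*

Counting blocks as above,

$$T_i\le C(2^i+l)/n. \tag{10}$$

For a second bound, we use the standard inequalities

$$\min((x+y)^2,t^2)\le2x^2+2\min(y^2,t^2)\le2x^2+2t^{2-p}y^p,\qquad x,y\ge0.$$

Let $x$ and $y$ be the norms of the $k$th blocks of $f_1$ and $f_2$. Since $p\le2$, we have $y^p\le\sum_{j\in B(k)}|\beta_{2ij}|^p$. Also $t^{2-p}=(cl/n)^\nu\le Cln^{-\nu}$. Summing over $k$ and using (1),

$$T_i\le C2^{-2is}+Cln^{-\nu}2^{-i\omega},\qquad\omega=p(s_1-s)\ge\frac1{4N+2}. \tag{11}$$

Use (10) when $2^i\le n^{1/(2s+1)}$ and (11) otherwise. Summing the geometric series gives

$$\sum_{i=0}^RT_i\le C\Big(n^{-\nu}+\frac{l\log n}n+l\,n^{-\nu}n^{-\omega/(2s+1)}\Big)\le Cn^{-\nu}.$$

The constants do not depend on $s$ or $s_1$, because $1/2<s<N$ and $\omega$ is bounded away from zero.

*Bound on the truncated part*

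Put $\sigma=\min(s,s_1-s)$. The $\ell^2$ norm is at most the $\ell^p$ norm, so (1) gives $\sum_j\beta_{ij}^2\le4M^22^{-2i\sigma}$. Hence the last term of (9) is at most $Cn^{-2\sigma(1-\varepsilon)}$. Now $2(s_1-s)(1-\varepsilon)\ge\nu$ by hypothesis, and $2s(1-\varepsilon)\ge s\ge\nu$. This term is therefore also at most $Cn^{-\nu}$, and the theorem is proved. ∎

*Remark.* If the Besov balls are defined by moduli of smoothness, the second bound in (1) need not hold when $s_1>N$. The rate is unaffected. The proof uses $f_2$ only through the bounds

$$\|\beta_{2i\cdot}\|_p\le C2^{-i\sigma'}\ \text{ for some }\sigma'>0,\qquad\|\beta_{2i\cdot}\|_2\le C2^{-i\sigma}.$$

Take $0<\sigma'<\min(s_1,N)-s$. Then $B^{s_1}_{p,\infty}$ embeds in both $B^{s+\sigma'}_{p,\infty}$ and $B^\sigma_{2,\infty}$. Both smoothness indices are below $N$, so the usual coefficient estimates (Cohen (2003), Chapter 3) give the two bounds. With this definition, $C$ may depend on $s$ and $s_1$.

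### *4.3 Proof of Theorem 2*

Write $D_i(x,y)=2^iD(2^i(x-y))$, where $D(x)=2K(2x)-K(x)$. Then $\|D\|_1\le2\|Q\|_1$ and $\|D\|_2\le(1+\sqrt2)\|Q\|_2$. Let $\xi$ be the restriction of $D_i(\cdot,X_1)$ to $I_{ik}$. We have

$$\|\xi\|^2\le2^i\|D\|_2^2,\qquad E\|\xi\|^2\le A|I_{ik}|2^i\|D\|_2^2=A\|D\|_2^2\,l,$$

and Young's inequality gives $E\langle u,\xi\rangle^2\le A\|D\|_1^2\|u\|^2$. So (6) holds with

$$w_0\le\sqrt A\,\big((2+\sqrt2)\|Q\|_2+2\sqrt2\,\|Q\|_1\big)<\sqrt{12A}\,(\|Q\|_1+\|Q\|_2)\le\sqrt c.$$

The blocks at one level have disjoint supports, and at most $C(2^i/l+1)$ of them can be nonzero. Define $T_i$ as in (9). Lemma 2 within each level and Minkowski's inequality across levels give

$$\big(E\|\hat f-f\|_2^2\big)^{1/2}\le\frac{\|Q\|_2}{\sqrt n}+C\sum_{i=0}^R\Big(T_i+\frac1n\Big)^{1/2}+\|K_{R+1}f-f\|_2. \tag{12}$$

*Bound on the thresholded part*

By (2) and Taylor's formula, $f_1(\cdot+h)$ differs from $\sum_{m\le s^*}h^mf_1^{(m)}/m!$ by at most $M|h|^s$ in $L^2$. Integrating against the kernel and using (3),

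$$\|K_if_1-f_1\|_2\le C2^{-is}.$$

Including $\pm L$, the function $f_2$ has at most $\tau'=\tau_n+2\le Cn^{1-\nu-\varepsilon}$ break points. Let $F_i$ be the set of points within $q2^{-i}$ of one of them. Outside $F_i$, (3) gives $K_if_2=K_{i+1}f_2=f_2$, and so $D_if=D_if_1$ there. At most $C\tau'$ of the intervals $I_{ik}$ meet $F_i$. Hence $T_i\le C(2^{-2is}+\tau't^2)$. Together with (10), this gives

$$T_i+1/n\le C\min(2^i/n,2^{-2is})+C\tau'l/n.$$

The sum in (12) is therefore at most

$$Cn^{-\nu/2}+C(\log n)^{3/2}n^{-(\nu+\varepsilon)/2}\le Cn^{-\nu/2}.$$

*Bound on the truncated part*

Outside $F_{R+1}$ we have $K_{R+1}f-f=K_{R+1}f_1-f_1$. On $F_{R+1}$, which has measure at most $C\tau'2^{-R}$, we have $|K_{R+1}f-f|\le A(1+\|Q\|_1)$. Thus

$$\|K_{R+1}f-f\|_2^2\le C(2^{-2Rs}+\tau'2^{-R})\le Cn^{-\nu}.$$

This completes the proof. ∎

### *4.4 Proof of Theorem 3*

Define $h$ by $h^{s+1/2}=t$, so that $h^{2s}=(cl/n)^\nu$. Let $J_i=\{j:\psi_{ij}(x_0)\ne0\}$. This set has at most $2q+1$ elements, and $|\psi_{ij}(x_0)|\le C2^{i/2}$. Put $z_{ij}=\hat\beta_{ij}-\beta_{ij}$, so that $Ez_{ij}^2\le A/n$. Let $\chi_{ij}$ be the indicator that the block containing $j$ at level $i$ is kept. The verification of (6) in section 4.2 used no assumption on $f$ except $f\le A$, so (8) applies.

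*The upper bound*

The Taylor polynomial of $f$ at $x_0$, of degree $s^*<N$, differs from $f(x)$ by at most $M|x-x_0|^s$ when $|x-x_0|<\delta$. If $\psi_{ij}$ is supported within distance $d$ of $x_0$, it follows that

$$|\beta_{ij}|\le C2^{-i/2}d^s.$$

For $d<\delta$ this comes from the vanishing moments, and for $d\ge\delta$ it comes from $f\le A$. For $j\in J_i$, we conclude that $|\beta_{ij}|\le C2^{-i(s+1/2)}$, and that the block containing $j$ has norm at most $C(l2^{-i})^{s+1/2}$. So there is a constant $C_0$ such that this block is small whenever $2^i\ge C_0l/h$.

Now write

$$\begin{aligned}\hat f(x_0)-f(x_0)={}&(\hat K_0-K_0f)(x_0)+(K_{R+1}f-f)(x_0)\\&+\sum_{i=0}^R\sum_{j\in J_i}z_{ij}\chi_{ij}\psi_{ij}(x_0)-\sum_{i=0}^R\sum_{j\in J_i}\beta_{ij}(1-\chi_{ij})\psi_{ij}(x_0).\end{aligned}$$

We show that each of the four terms has root mean square at most $Ch^s$.

The first has root mean square at most $Cn^{-1/2}\le Ch^s$. By (3) and the same Taylor bound, the second is at most $C2^{-Rs}\le Cn^{-s/2}\le Ch^s$.

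For the third, use $Ez_{ij}^2\le A/n$ when $2^i<C_0l/h$, and use (8) otherwise. Minkowski's inequality gives the bound

$$C\sum_{2^i<C_0l/h}\sqrt{2^i/n}+C\sum_{i=0}^Rt\sqrt{2^i/n}\le Cth^{-1/2}+Ct\le Ch^s.$$

For the fourth, $\chi_{ij}=0$ implies $|\beta_{ij}|\le t+|z_{ij}|$. Thus $\beta_{ij}(1-\chi_{ij})$ has root mean square at most $C\min(t,2^{-i(s+1/2)})$. The fourth term is then bounded by

$$C\sum_{i\ge0}\min(2^{i/2}t,2^{-is})\le Ch^s,$$

as is seen by splitting the sum at $2^i=1/h$.

*The lower bound*

Let $f_0$ be the uniform density on $[x_0-W,x_0+W]$, where $W>\max(2q+1,\delta,1/A)$. Choose a smooth, compactly supported function $g$ with $\int g=0$ and $g(0)>0$. Multiply it by a small constant so that $\|g\|_2\le1-\kappa$ and $|g^{(s^*)}(x)-g^{(s^*)}(0)|\le M|x|^{s-s^*}$ for all $x$. Put

$$f=f_0+h^sg\big((\cdot-x_0)/h\big).$$

For large $n$, this is a density in $\Lambda^s(M,x_0,\delta)$ bounded by $A$. The added bump has $L^2$ norm at most $(1-\kappa)t$ and $L^1$ norm at most $Ch^{s+1}$.

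If $2^i\ge l$, every wavelet in a block meeting $J_i$ is supported where $f_0$ is constant. By Bessel's inequality, such a block is small. By (8), all these blocks are discarded with probability at least $1-C(R+1)/n$. On that event,

$$|\hat f(x_0)-f_0(x_0)|\le|\hat K_0(x_0)-f_0(x_0)|+C\sum_{2^i<l}\sum_{j\in J_i}2^{i/2}|\hat\beta_{ij}|. \tag{13}$$

We have $K_0f_0(x_0)=f_0(x_0)$, and $\int f_0\psi_{ij}=0$ for all $i\ge0$ and $j\in J_i$. It follows that

$$E|\hat K_0(x_0)-f_0(x_0)|\le C(h^{s+1}+n^{-1/2}),\qquad E|\hat\beta_{ij}|\le C(2^{i/2}h^{s+1}+n^{-1/2}).$$

The right side of (13) thus has expectation at most $C(lh^{s+1}+t)=o(h^s)$. Hence $h^{-s}(\hat f(x_0)-f_0(x_0))\to0$ in probability. Since $f(x_0)-f_0(x_0)=g(0)h^s$,

$$E\big(\hat f(x_0)-f(x_0)\big)^2\ge\big(g(0)^2-o(1)\big)h^{2s},$$

and the theorem is proved. ∎
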